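# Upper bounds on the log partition function from linear prediction

Claude

*Autonomous unpublished manuscript*

### Abstract

The tree-reweighted bound of Wainwright, Jaakkola and Willsky controls the log partition function of a pairwise graphical model by a convex variational problem. We refine its entropy term, using the error with which each variable can be linearly predicted from all earlier ones. The new problem is convex, has a unique minimum, and can be solved in polynomial time. Its value $U(\theta)$ has two further properties: (i) *for every pairwise model, it is strictly smaller than the optimal tree-reweighted bound unless that bound is exact;* and (ii) *at every temperature it satisfies $\Phi(\theta)\le U(\theta)\le\Phi(K\theta)$, where, for centered $\theta$, the factor $K$ depends only on the chromatic number and the number of states.* For zero-field Ising models on bipartite graphs, $K$ is Grothendieck's constant. No polynomial-time bound achieves a smaller factor under the Unique Games Conjecture, and the tree-reweighted bound can require a factor of order $\sqrt N$ on $N$ nodes. For binary models, $U$ also never exceeds the log-determinant bound or the first-level quantum entropy bound.

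## 1 Introduction

Upper bounds on the log partition function $\Phi(\theta)$ of a graphical model are used to bound likelihoods, marginal probabilities and the probabilities of rare events. Since exact computation is intractable, we would like a bound that is valid for every model, can be computed efficiently, and has a guaranteed accuracy.

Wainwright, Jaakkola and Willsky [25] met the first two requirements with convex combinations of spanning trees. Their tree-reweighted (TRW) bound has since been extended to larger regions [e.g., 8, 18, 11]. They observed that it is poor on dense graphs with couplings of both signs. Its known approximation ratio, proved for non-negative potentials by Cosson and Shah [6], also grows with the density of the graph.

Other bounds use second moments globally. For Ising models these include the elimination recursion of Jaakkola and Jordan [12], the log-determinant relaxation [26], and the quantum entropy relaxation of Beyler and Bach [3]. In the experiments of [3], the best method depends on the model. Li and Risteski [17] asked for the best possible worst-case guarantee. They obtained the ratio $O(\log r)$ for Ising models on $r$-colorable graphs, and the ratio 2 for cut potentials. Their relaxation replaces the entropy by a constant, so it is loose at weak coupling.

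In this paper we combine the two approaches. A tree bounds the entropy of each variable by conditioning on its parent. We use, in addition, the fact that the conditional distribution given all earlier variables must predict at least as well as linear regression on them. This strictly improves the main theorems of [25], for any number of states. We then show that Gaussian rounding produces at least as much entropy as the new bound allows. As a consequence, the constants of Grothendieck, Goemans–Williamson and Nesterov, which govern the zero-temperature limit, hold unchanged at every temperature. For the corresponding three classes of models, this settles the question of [17] for polynomial-time upper bounds, under standard hardness assumptions.

Several ingredients have precedents. Chain-rule bounds were developed by Globerson and Jaakkola [8], and Ordentlich [23] bounded the entropy of binary vectors by successive mean-squared prediction errors. The closest earlier construction is [12]. The quadratic bound on $\log\cosh$ used there is the convex dual of our binary estimate (8), so our problem can be read as an $m$-state extension of that recursion, merged with TRW. Rounding to a distribution of high entropy is the strategy of [17]. We make it lossless using Borell's inequality [4], which was applied to a related information problem in [15], and a Gaussian blow-up argument from Raghavendra and Steurer [24].

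Section 2 defines the entropy bound. Section 3 derives the variational problem and proves its guarantees. Section 4 treats computation, and Section 5 compares the bounds on explicit dense models. We close in Section 6 with limitations and open questions.

## 2 Notation and set-up

Let $G=(V,E)$ be a connected graph with $N$ nodes, and let each $x_s$ take values in $\mathcal X=\{0,\dots,m-1\}$. Logarithms are natural. We write

$$\theta(\mathbf x)=\sum_{s\in V}\theta_s(x_s)+\sum_{(s,t)\in E}\theta_{st}(x_s,x_t),\qquad \Phi(\theta)=\log\sum_{\mathbf x}e^{\theta(\mathbf x)} .$$

We call $\theta$ *centered* if its average over $\mathcal X^N$ is zero, which can be arranged by subtracting a constant. For $m=2$ we label the states $\pm1$. An *Ising model* has $\theta(\mathbf x)=h^\top\mathbf x+\frac12\mathbf x^\top J\mathbf x$, where $J$ is symmetric with zero diagonal. We repeatedly use the Gibbs variational principle

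$$\Phi(\theta)=\max_p\{\mathbb E_p[\theta(\mathbf x)]+H(p)\}.\tag{1}$$

Let $\mathbb C$ be the set of non-negative, locally consistent pseudomarginals $\mathbf T=\{T_s,T_{st}\}$ on the nodes and edges of $G$, and let $\langle\theta,\mathbf T\rangle$ be the average of $\theta$ under $\mathbf T$. Given a distribution $\vec\mu$ over spanning trees with edge appearance probabilities $\mu_{st}$, the bound of [25] is

$$U_{\rm TRW}(\theta;\vec\mu)=\max_{\mathbf T\in\mathbb C}\Big\{\langle\theta,\mathbf T\rangle+\sum_sH(T_s)-\sum_{(s,t)\in E}\mu_{st}I(T_{st})\Big\},\tag{2}$$

where $I$ denotes mutual information.

### 2.1 Ordered trees and prediction errors

We use pseudomarginals on *all* pairs of nodes. Let $\mathbb S$ be the set of such collections that are non-negative and locally consistent, and for which the matrix with blocks $T_{st}$ and $T_{ss}=\operatorname{diag}(T_s)$ is positive semidefinite. This set is compact and convex, and it contains the marginals of every distribution.

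For $\mathbf T\in\mathbb S$, choose vectors with $\langle w_{s;j},w_{t;k}\rangle=T_{st}(j,k)$. The sums $\sum_jw_{s;j}$ are unit vectors with pairwise inner products one, so they all equal a single vector $w_0$. We assign $w_0$ to a dummy node $0$ that has one state.

An *ordered tree* $\mathcal T$ is a spanning tree with a total order $\prec$ on $V$, such that each node $s$ after the first has exactly one earlier neighbor $\mathrm{pa}(s)$. A breadth-first search orders any tree in this way. Node $0$ precedes all nodes and is the parent of the first. From now on, $\vec\mu$ is a distribution over ordered trees.

Let $\Pi_s$ be the orthogonal projection onto the span of the vectors of all nodes before $s$, including $w_0$. The *linear prediction error* at $s$ is

$$v_s(\mathbf T)=\sum_j\|w_{s;j}-\Pi_sw_{s;j}\|^2=1-\sum_j\|\Pi_sw_{s;j}\|^2 .$$

It is an infimum, over regression coefficients, of linear functions of $\mathbf T$. Hence it is concave and upper semicontinuous.

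For a joint distribution $Q$ of a pair $(X,Y)$, put $\bar v(Q)=1-\mathbb E\|Q(\cdot\mid Y)\|^2$. The vectors of the parent are mutually orthogonal, so the projection of $w_{s;j}$ onto their span is $\sum_kT_{s\,\mathrm{pa}(s)}(j\mid k)\,w_{\mathrm{pa}(s);k}$, where states of probability zero are omitted. It follows that

$$v_s(\mathbf T)\le\bar v(T_{s\,\mathrm{pa}(s)}),\tag{3}$$

with equality exactly when this projection equals $\Pi_sw_{s;j}$ for every $j$.

### 2.2 Basic form of the entropy bound

Let $\Delta$ be the probability simplex on $\mathcal X$. For $v\ge0$ define

$$\eta(Q,v)=\max\Big\{\mathbb E\,H(M)\ :\ \mathbb E[M_j\mathbf 1\{Y=k\}]=Q(j,k)\ \ \forall j,k,\quad \mathbb E\|M\|^2\ge1-v\Big\},$$

where the maximum is over joint laws of $Y$ and a random vector $M\in\Delta$. We think of $M$ as the posterior of $X$ given $Y$ and further data, whose mean-squared error must be at most $v$. The indicator vector of $X$ is always feasible.

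A spin with mean $b$ has entropy $\log2-\psi(b^2)$, where

$$\psi(q)=\sum_{k\ge1}\frac{q^k}{2k(2k-1)},\qquad \frac q2\le\psi(q)\le\min\Big\{q\log2,\ \frac q2+\frac{q^2}5\Big\}\quad(0\le q\le1).\tag{4}$$

The inequalities hold because the coefficients are positive and sum to $\log 2$.

**Lemma 1.** *(a) The function $\eta$ is non-negative, jointly concave, upper semicontinuous, and non-decreasing in $v$.*

*(b) If $Q_X$ is the first marginal of $Q$, then*

$$\eta(Q,v)\le H_Q(X\mid Y)-(\bar v(Q)-v),\tag{5a}$$
$$\eta(Q,v)\le H(Q_X)-(1-\|Q_X\|^2-v),\tag{5b}$$
$$\eta(Q,v)\le\log m-(1-1/m-v).\tag{5c}$$

*(c) The function $\eta(Q,\cdot)$ is strictly increasing on $[0,\bar v(Q)]$.*

*(d) If $m=2$ and $v\le1/2$, then $\eta(Q,v)\le\log2-\psi(1-2v)$.*

*Proof.* (a) The objective and constraints are continuous linear functionals of the law of $(M,Y)$, and these laws form a weakly compact convex set. Compactness gives attainment and semicontinuity, and mixing laws gives concavity. The other claims are immediate.

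(b) A vector $z$ with zero sum satisfies $\|z\|^2\le\frac12\|z\|_1^2$. Pinsker's inequality therefore gives $D(M\|\bar M)\ge\|M-\bar M\|^2$. Let $\bar M$ be $Q(\cdot\mid Y)=\mathbb E[M\mid Y]$, or $Q_X=\mathbb EM$, or the uniform vector. In each case,

$$\mathbb EH(\bar M)-\mathbb EH(M)=\mathbb ED(M\|\bar M)\ge\mathbb E\|M-\bar M\|^2=\mathbb E\|M\|^2-\mathbb E\|\bar M\|^2 .$$

Now use $\mathbb E\|M\|^2\ge 1-v$.

(c) The choice $M=Q(\cdot\mid Y)$ gives equality in (5a) at $v=\bar v(Q)$. Thus the concave function $\eta(Q,\cdot)$ attains its maximum over the interval only at the right endpoint.

(d) With $b=M_+-M_-$, the last constraint reads $\mathbb Eb^2\ge1-2v$. Apply Jensen's inequality to the increasing convex function $\psi$. $\square$

For an ordered tree $\mathcal T$, we define

$$H^{\mathcal T}(\mathbf T)=\sum_{s\in V}\eta\big(T_{s\,\mathrm{pa}(s)},\,v_s(\mathbf T)\big).\tag{6}$$

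Suppose that $\mathbf T$ consists of the marginals of a distribution $p$. Let $M$ be the conditional law of $x_s$ given all earlier variables, and let $Y=x_{\mathrm{pa}(s)}$. As a predictor of the indicator vector of $x_s$, the vector $M$ has mean-squared error $1-\mathbb E\|M\|^2$, and no linear predictor does better. So $(M,Y)$ is feasible for the $s$-th term of (6), and the chain rule yields

$$H(p)\le H^{\mathcal T}(\mathbf T).\tag{7}$$

When $m=2$, we use the unit vectors $u_0=w_0$ and $u_s=w_{s;+}-w_{s;-}$, and we set $q_s=\|\Pi_su_s\|^2$. Then $q_s=1-2v_s$, so for every $\mathbf T\in\mathbb S$,

$$H^{\mathcal T}(\mathbf T)\le N\log2-\sum_s\psi(q_s).\tag{8}$$

**Example 1 (Triangle).** Take three unbiased spins with all correlations equal to a small number $\rho$. Every tree gives the entropy bound $3\log2-\rho^2+O(\rho^4)$. In (8) we have $(q_1,q_2,q_3)=(0,\rho^2,2\rho^2/(1+\rho))$, which gives $3\log2-\frac32\rho^2+\rho^3+O(\rho^4)$. The distribution $\frac18(1+\rho\sum_{s<t}x_sx_t)$ has these marginals, and its entropy has this same expansion.

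## 3 Upper bounds and their accuracy

We first compare the new variational problem with earlier ones, and then compare its value with $\Phi$.

### 3.1 Strict improvement for every $\vec\mu$

Define

$$\mathcal F(\mathbf T;\vec\mu;\theta)=-\mathbb E_{\vec\mu}[H^{\mathcal T}(\mathbf T)]-\langle\theta,\mathbf T\rangle,\qquad U(\theta;\vec\mu)=-\min_{\mathbf T\in\mathbb S}\mathcal F(\mathbf T;\vec\mu;\theta).$$

**Theorem 1 (Improved upper bounds).** *For every $\vec\mu$ and $\theta$, the function $\mathcal F$ is strictly convex on $\mathbb S$ and has a unique minimizer $\widehat{\mathbf T}$. Moreover,*

$$\Phi(\theta)\le U(\theta;\vec\mu)\le U_{\rm TRW}(\theta;\vec\mu)-\mathbb E_{\vec\mu}\sum_s\big[\bar v(\widehat T_{s\,\mathrm{pa}(s)})-v_s(\widehat{\mathbf T})\big],\tag{9}$$

*where each bracket is non-negative. If $U_{\rm TRW}(\theta;\vec\mu)>\Phi(\theta)$, then $U(\theta;\vec\mu)<U_{\rm TRW}(\theta;\vec\mu)$.*

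**Remarks:** (1) Taking a $\vec\mu$ that minimizes (2) shows that the jointly optimal bound of [25, Theorem 2] is improved whenever it is not exact.

(2) If $G$ is a tree, then $U=\Phi$.

*Proof of Theorem 1:* By Lemma 1(a) and the properties of $v_s$, each term of (6) is concave and upper semicontinuous. Hence $\mathcal F$ is convex and attains its minimum.

For strict convexity, fix $\mathcal T$ and take $\mathbf T^0\ne\mathbf T^1$ with midpoint $\bar{\mathbf T}$. Let $C_s$ be the matrix of inner products between the vectors of $s$ and those of earlier nodes, including node $0$. Let $s$ be the first node with $C_s^0\ne C_s^1$. The earlier vectors then have the same Gram matrix $A$ under both collections, and

$$v_s=1-\operatorname{tr}(C_sA^+C_s^\top).$$

The rows of $C_s$ lie in the range of $A$, where the pseudoinverse $A^+$ is positive definite. Thus $v_s(\bar{\mathbf T})>\frac12[v_s(\mathbf T^0)+v_s(\mathbf T^1)]$. By (3) and Lemma 1(a,c), the $s$-th term of (6) satisfies the midpoint inequality strictly. This proves strict convexity and uniqueness.

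The first inequality in (9) follows from (1) and (7). The entropy term in (2) equals $\mathbb E_{\vec\mu}\sum_sH(x_s\mid x_{\mathrm{pa}(s)})$, so the second follows from (5a). The brackets are non-negative by (3).

Finally, suppose that $U=U_{\rm TRW}$. Then (3) is an equality at $\widehat{\mathbf T}$ for every node of every tree $\mathcal T$ in the support of $\vec\mu$. Taking inner products with $w_{t;l}$ in the equality condition gives

$$\widehat T_{st}(j,l)=\sum_k\widehat T_{s\,\mathrm{pa}(s)}(j\mid k)\,\widehat T_{\mathrm{pa}(s)\,t}(k,l)\qquad(t\prec s).$$

The marginals of $p_{\mathcal T}(\mathbf x)=\prod_s\widehat T_{s\,\mathrm{pa}(s)}(x_s\mid x_{\mathrm{pa}(s)})$ obey the same recursion. By induction along $\prec$, they agree with $\widehat{\mathbf T}$ on all pairs, including those outside the tree. Using (5a) and (1), we get

$$\langle\theta,\widehat{\mathbf T}\rangle+H^{\mathcal T}(\widehat{\mathbf T})\le\mathbb E_{p_{\mathcal T}}[\theta]+H(p_{\mathcal T})\le\Phi(\theta).$$

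Averaging over $\mathcal T$ gives $U_{\rm TRW}=U=\Phi$. $\square$

Since $\mathcal F$ is an average over trees, any upper estimate of $U$ need only be proved for $\langle\theta,\mathbf T\rangle+H^{\mathcal T}(\mathbf T)$, with $\mathbf T\in\mathbb S$ and $\mathcal T$ fixed. In the rest of this section we fix them and number the nodes $1,\dots,N$ in the order $\prec$.

We now turn to the earlier bounds for Ising models. Let $\Sigma$ be the Gram matrix of $u_0,\dots,u_N$. The log-determinant bound [26] and the first-level quantum entropy bound [3] maximize the average of $\theta$ plus, respectively,

$$\tfrac12\log\det\big(\Sigma+\tfrac13(0\oplus I_N)\big)+\tfrac N2\log\tfrac{\pi e}2\qquad\text{and}\qquad N\log2-\tfrac1{N+1}\operatorname{tr}\Sigma\log\Sigma .$$

The maximum is over positive semidefinite $\Sigma$ with unit diagonal, possibly with non-negativity constraints on the pair marginals.

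The recursion of [12] eliminates the nodes in the order $N,\dots,1$. At node $s$ it writes the current quadratic function as $x_s\ell+g$, where $\ell$ is affine and neither $\ell$ nor $g$ involves $x_s$. It replaces this by $a+b\ell^2+g$, where $a+bz^2\ge\log(2\cosh z)$ for all $z$. The final constant is the bound.

**Proposition 1.** *For every Ising model and every $\vec\mu$, the value $U$ is at most the log-determinant bound and at most the first-level quantum entropy bound. If the trees in the support of $\vec\mu$ share one order, then $U$ is also at most every bound produced by the recursion of [12] for that order.*

*Proof.* We use (8) throughout.

*Log-determinant.* Add independent uniform noise on $[-1,1]$ to a spin of mean $\sqrt q$, and compare with a Gaussian, as in [26]. This gives

$$\log2-\psi(q)\le\tfrac12\log\big[\tfrac{\pi e}2(1-q+\tfrac13)\big].$$

The matrix $\Sigma+\frac13(0\oplus I_N)$ is the Gram matrix of $u_0$ and the vectors $u_s+e_s/\sqrt3$, with new orthonormal directions $e_s$. The $s$-th of these has squared distance at least $1-q_s+\frac13$ from the span of its predecessors. The determinant is the product of the squared distances, so summing over $s$ proves the claim.

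*Quantum entropy.* Let $\Sigma_s$ be the Gram matrix of $u_0,\dots,u_s$, and let $\rho=\sqrt{q_s}$. If $\rho>0$, let $P_\pm$ be the Gram matrices obtained on replacing $u_s$ by $\pm\Pi_su_s/\rho$. Both have trace $s+1$, and

$$\Sigma_s=\tfrac{1+\rho}2P_++\tfrac{1-\rho}2P_-,\qquad\Sigma_{s-1}\oplus1=\tfrac12P_++\tfrac12P_- .$$

Quantum relative entropy does not increase under the channel $\pm\mapsto P_\pm/(s+1)$. Therefore

$$\operatorname{tr}\Sigma_s\log\Sigma_s-\operatorname{tr}\Sigma_{s-1}\log\Sigma_{s-1}=D(\Sigma_s\,\|\,\Sigma_{s-1}\oplus1)\le(s+1)\psi(q_s).$$

This also holds when $\rho=0$. Summing gives $\operatorname{tr}\Sigma\log\Sigma\le(N+1)\sum_s\psi(q_s)$.

*Elimination.* Identify $\ell$ with the corresponding combination of $u_0,\dots,u_{s-1}$. By (1) for one spin,

$$\langle u_s,\ell\rangle+\log2-\psi(q_s)\le\sqrt{q_s}\,\|\ell\|+\log2-\psi(q_s)\le\log(2\cosh\|\ell\|)\le a+b\|\ell\|^2 .$$

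The right side is the average of $a+b\ell^2$ under $\mathbf T$. Apply this for $s=N,\dots,1$. $\square$

The last comparison can be strict already on a single edge. The function $a+bz^2$ can touch $\log(2\cosh z)$ at only one value of $|z|$. The recursion is therefore inexact when the coupling and both fields are non-zero, whereas $U$ is exact.

### 3.2 Accuracy at every temperature

For $r\ge2$, let $K_r$ be the least constant such that

$$\sum_{(i,j)}A_{ij}\langle u_i,u_j\rangle\le K_r\max_{y_i\in\{\pm1\}}\sum_{(i,j)}A_{ij}y_iy_j$$

for all real weights on the edges of any finite $r$-colorable graph and all unit vectors $u_i$. Then $K_2$ is Grothendieck's constant, $K_2<1.783$ [16], and $K_r=O(\log r)$ [1]. We also use the constant $\alpha_{\rm GW}=\min_{-1\le z<1}\frac{2\arccos z}{\pi(1-z)}=0.8785\ldots$ of [9].

**Theorem 2 (Guarantees at every temperature).** *For every $\vec\mu$,*

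$$\Phi(\theta)\le U(\theta;\vec\mu)\le\Phi(K\theta)\le K\,\Phi(\theta)\tag{10}$$

*holds in each of the following cases.*

*(a) $\theta$ is an Ising model on an $r$-colorable graph. Here $K=K_r$ if $h=0$, and $K=K_{r+1}$ in general.*

*(b) $m=2$ and $\theta(\mathbf x)=\sum_{(s,t)}A_{st}\mathbf 1\{x_s\ne x_t\}$ with $A_{st}\ge0$. Here $K=1/\alpha_{\rm GW}$.*

*(c) $m=2$ and $\theta(\mathbf x)=\mathbf x^\top A\mathbf x$ with $A\succeq0$. Here $K=\pi/2$.*

*(d) $m\ge3$ and $\theta$ is any centered model on an $r$-colorable graph. Here $K=m^2K_{r+1}$.*

*The constants $K_2$ (for bipartite graphs with $h=0$), $1/\alpha_{\rm GW}$ and $\pi/2$ are optimal. That is, for any smaller constant $K'\ge1$, computing a number in $[\Phi(\theta),K'\Phi(\theta)+1]$ is Unique-Games-hard for the first two classes and NP-hard for the third.*

**Remarks:** (1) The middle inequality says that the relaxation costs no more than dividing the temperature by $K$. This is stronger than a ratio guarantee. For centered $\theta$, the quantity $\Phi(K\theta)-N\log m$ vanishes quadratically as $\theta\to0$, whereas a ratio allows an error proportional to $N$.

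(2) Case (b) reduces the ratio 2 of [17] to less than $1.139$.

(3) The logarithmic growth in (a) is nearly necessary. On general graphs, the zero-temperature problem is NP-hard to approximate within $(\log N)^{1-o(1)}$ under quasi-polynomial reductions [19].

The proof rests on the following fact: rounding by odd functions of Gaussian projections produces at least the entropy allowed by (8).

**Lemma 2.** *Let $u_0,\dots,u_N$ be unit vectors. Let $q_s\in[0,1]$ be at least the squared length of the projection of $u_s$ onto the span of $u_0,\dots,u_{s-1}$. Let $\Gamma$ be a matrix with $d$ rows and independent standard Gaussian entries, and let $f_i:\mathbb R^d\to[-1,1]$ be odd and measurable. Given $\Gamma$, draw independent spins $y_i$ with means $f_i(\Gamma u_i)$, and put $x_s=y_0y_s$. Then*

$$H(x_1,\dots,x_N)\ge N\log2-\sum_s\psi(q_s).$$

*Proof.* Since $\psi$ is increasing, we may assume that $q_s$ equals the squared length of the projection. Given $\Gamma u_0,\dots,\Gamma u_{s-1}$, the spin $y_s$ is independent of the earlier spins. Hence

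$$H(\mathbf x)\ge H(\mathbf x\mid y_0)=\sum_sH(y_s\mid y_0,\dots,y_{s-1})\ge\sum_sH(y_s\mid\Gamma u_0,\dots,\Gamma u_{s-1}).$$

Fix $s$ and write $q=q_s$. Let $\bar y$ be the conditional mean of $y_s$ given these Gaussian vectors. Draw two conditionally independent copies $Z,Z'$ of $\Gamma u_s$. They are jointly Gaussian, each is standard, and their cross-covariance is $qI$. Also $\mathbb E\bar y^2=\mathbb E[f_s(Z)f_s(Z')]$.

Borell's inequality [4; 22, §11.3] states that this expectation is at most $\frac2\pi\arcsin q$ for every $[-1,1]$-valued function of Gaussian mean zero. By (4), the $s$-th conditional entropy therefore satisfies

$$\log2-\mathbb E\psi(\bar y^2)\ge\log2-c\arcsin q,\qquad c=\tfrac2\pi\log2=0.4412\ldots$$

It remains to prove that $c\arcsin q\le\psi(q)$. Using $q^{2j}\ge q^{2j+1}$ in (4), we have $\psi(q)\ge\sum_{j\ge0}a_jq^{2j+1}$, while $c\arcsin q=\sum_{j\ge0}b_jq^{2j+1}$. Here

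$$a_0=\frac12,\qquad a_j=\frac1{4j(4j-1)}+\frac1{(4j+2)(4j+1)}\ \ (j\ge1),\qquad b_j=\frac c{2j+1}\binom{2j}j4^{-j}.$$

Both sequences sum to $\log2$, and $a_0>b_0$. For $j\ge2$, the estimate $\binom{2j}j4^{-j}\ge1/(2\sqrt j)$ gives

$$j(2j+1)a_j=\frac{2j+1}{4(4j-1)}+\frac j{2(4j+1)}\le\frac5{28}+\frac18<0.31<\frac{c\sqrt j}2\le j(2j+1)b_j .$$

Thus $(a_j-b_j)q^{2j+1}\ge(a_j-b_j)q^3$ for every $j\ge0$. Summing over $j$ completes the proof. $\square$

Next we show that roundings of this kind attain the constant $K_r$. The argument does not require knowing its value.

**Lemma 3.** *Let $A_{ij}$ be weights on the edges of an $r$-colorable graph on $\{0,\dots,N\}$. Let $\|u_i\|\le1$, and let $q_s$ be as in Lemma 2. If $x_0=1$ and $x_1,\dots,x_N$ are independent uniform spins, then*

$$\sum_{(i,j)}A_{ij}\langle u_i,u_j\rangle-\sum_s\psi(q_s)\le\log\mathbb E\exp\Big(K_r\sum_{(i,j)}A_{ij}x_ix_j\Big).$$

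*Proof.* Extend each $u_i$ to a unit vector by adding a component in its own new orthogonal direction. This preserves inner products between distinct vectors and does not increase the lengths of the projections. So we may assume $\|u_i\|=1$.

Fix $\varepsilon>0$. By the law of large numbers, the expected inner product of $\Gamma u_i/\|\Gamma u_i\|$ and $\Gamma u_j/\|\Gamma u_j\|$ tends to $\langle u_i,u_j\rangle$ as $d\to\infty$. Choose a large $d$, a finite set $\mathcal Y=-\mathcal Y$ of unit vectors, and an odd measurable map $\kappa:\mathbb R^d\setminus\{0\}\to\mathcal Y$ uniformly close to $z/\|z\|$, such that

$$\sum_{(i,j)}A_{ij}\,\mathbb E\langle\kappa(\Gamma u_i),\kappa(\Gamma u_j)\rangle\ge\sum_{(i,j)}A_{ij}\langle u_i,u_j\rangle-\varepsilon.\tag{11}$$

For scalar or vector functions $F_i$ on $\mathcal Y$, write $F_i^\circ(z)=\frac12[F_i(z)-F_i(-z)]$ and

$$\mathcal B(F)=\sum_{(i,j)}A_{ij}\,\mathbb E\big\langle F_i^\circ(\kappa(\Gamma u_i)),\,F_j^\circ(\kappa(\Gamma u_j))\big\rangle .$$

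This is a weighted sum of the products $\langle F_i(z),F_j(z')\rangle$ over the edges of a graph on $\{0,\dots,N\}\times\mathcal Y$. That graph is $r$-colorable through its first coordinate. For the unit vectors $F_i(z)=z$, the value of $\mathcal B$ is the left side of (11). By the definition of $K_r$, there are $\pm1$-valued functions $F_i$ for which $K_r\mathcal B(F)$ is at least as large.

Apply Lemma 2 with $f_i=F_i^\circ\circ\kappa$ and $f_i(0)=0$. Under the resulting distribution, $\sum A_{ij}x_ix_j$ has mean $\mathcal B(F)$. Substitute this distribution into (1) for the function $K_r\sum A_{ij}x_ix_j$, and let $\varepsilon\to0$. $\square$

*Proof of Theorem 2:* The first inequality in (10) is part of Theorem 1. The last holds because $\sum_i z_i^K\le(\sum_iz_i)^K$ for $z_i\ge0$ and $K\ge1$. We prove the middle one.

(a) Take $A_{st}=J_{st}$ and $A_{0s}=h_s$ in Lemma 3, and use (8). Node $0$ is isolated if $h=0$, and otherwise needs at most one more color.

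(b), (c) Apply Lemma 2 with $d=1$ and $f_i=\operatorname{sign}$, so that $\mathbb Ex_sx_t=\frac2\pi\arcsin\langle u_s,u_t\rangle$. Then $K\,\mathbb E\theta(\mathbf x)\ge\langle\theta,\mathbf T\rangle$. In (b) this follows edge by edge from the definition of $\alpha_{\rm GW}$, as in [9]. In (c) it follows because the entrywise function $\arcsin z-z$ preserves positive semidefiniteness, as in [21]. Now (1) and (8) give

$$\Phi(K\theta)\ge K\,\mathbb E\theta(\mathbf x)+H(\mathbf x)\ge\langle\theta,\mathbf T\rangle+H^{\mathcal T}(\mathbf T).$$

(d) Since $\theta$ is centered, we can move terms between potentials so that each $\theta_s$ sums to zero and each $\theta_{st}$ has zero row and column sums. By local consistency, this does not change $\langle\theta,\mathbf T\rangle$.

Let the vectors $\epsilon_s\in\mathbb R^m$ be independent uniform permutations of a vector with $\lfloor m/2\rfloor$ entries $+1$, the same number of entries $-1$, and one zero if $m$ is odd. By symmetry,

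$$\mathbb E\,\epsilon_s\epsilon_s^\top=\gamma\Big(I-\frac1m\mathbf 1\mathbf 1^\top\Big),\qquad\gamma=\frac{2\lfloor m/2\rfloor}{m-1}\in\Big[1,\frac43\Big].$$

Put $\tau=m/\gamma\in[1,m]$ and $K_0=\tau^2K_{r+1}$.

Fix the $\epsilon_s$, draw uniform spins $y_s$, and then draw independent states with $\Pr(x_s=j)=(1+y_s\epsilon_s(j))/m$. The vector $\mathbf x$ is uniform on $\mathcal X^N$, and

$$\mathbb E[\theta(\mathbf x)\mid\mathbf y]=\sum_s\frac{\theta_s^\top\epsilon_s}m\,y_s+\sum_{(s,t)}\frac{\epsilon_s^\top\theta_{st}\epsilon_t}{m^2}\,y_sy_t .$$

Let $A_{0s}$ and $A_{st}$ be $\tau^2$ times these coefficients. Set $u_0=w_0/\tau$, $u_s=\sum_j\epsilon_s(j)w_{s;j}$ and $q_s=\|\Pi_su_s\|^2$. All these vectors have length at most one. Jensen's inequality, Lemma 3 and (4) give

$$\Phi(K_0\theta)-N\log m\ge\log\mathbb E_{\mathbf y}\,e^{K_0\mathbb E[\theta(\mathbf x)\mid\mathbf y]}\ge\sum_{(i,j)}A_{ij}\langle u_i,u_j\rangle-\log2\sum_sq_s .$$

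We now average over the $\epsilon_s$. Since $\langle u_0,u_s\rangle=\epsilon_s^\top T_s/\tau$, $\langle u_s,u_t\rangle=\epsilon_s^\top T_{st}\epsilon_t$ and $\tau\gamma=m$, the first sum has mean $\langle\theta,\mathbf T\rangle$. Also $\mathbb Eq_s=\gamma(1-v_s-1/m)$ and $\gamma\log2<1$. By (5c), it follows that $\Phi(K_0\theta)\ge\langle\theta,\mathbf T\rangle+H^{\mathcal T}(\mathbf T)$.

Finally, $K\mapsto\Phi(K\theta)$ is convex with zero derivative at $0$. We may therefore increase $K_0$ to $m^2K_{r+1}$.

*Optimality.* In each of the three classes, a non-zero $\theta$ with integer coefficients has $\max\theta\ge1$, and

$$\beta\max\theta\le\Phi(\beta\theta)\le\beta\max\theta+N\log2 .$$

An algorithm with factor $K'$, applied to $\beta\theta$ with $\beta$ of order $N/\varepsilon$, would approximate $\max\theta$ within $K'+\varepsilon$. Any factor below $K_2$ for bipartite quadratic forms is Unique-Games-hard [24]. So is any factor below $1/\alpha_{\rm GW}$ for maximum cut [14, 20]. Any factor below $\pi/2$ for positive semidefinite forms is NP-hard [5]. $\square$

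### 3.3 Additive errors

For weak or attractive couplings, we can also bound the difference $U-\Phi$. Let $\Theta$ be the symmetric $mN\times mN$ matrix with blocks $\theta_{st}$ and zero diagonal blocks. For an Ising model, let $\sigma_s^2=\sum_tJ_{st}^2$.

**Theorem 3 (Additive errors).** *The following hold for every $\vec\mu$.*

*(a) For any $m$ and any node potentials, if $\lambda=\frac12\lambda_{\max}(\Theta)<1$, then*

$$U-\Phi\le\frac1{8(1-\lambda)}\sum_{(s,t)\in E}\|\theta_{st}\|_F^2 .$$

*(b) For an Ising model in which all entries of $J$ and $h$ are non-negative, $U-\Phi\le\sum_s\sigma_s$.*

*(c) For an Ising model with $h=0$ and operator norm $\lambda=\|J\|<1$,*

$$U-\Phi\le\frac6{(1-\lambda)^2}\sum_s\sigma_s^4 .$$

**Remarks:** (1) Since $\sigma_s\le\|J\|$, part (c) gives an error per node of fourth order in $\|J\|$, uniformly in $N$ and in the degrees.

(2) In parts (a) and (b) we compare $U$ with the naive mean field lower bound. Related estimates for the mean field error itself appear in [13, 2].

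(3) Under spectral conditions, rapid mixing [7] gives accurate randomized estimates of $\Phi$. Our estimates concern a deterministic bound that remains valid when such conditions fail.

*Proof of Theorem 3:* (a) Write $w_{s;j}=T_s(j)w_0+\ell_{s;j}+\xi_{s;j}$, where $\xi_{s;j}=w_{s;j}-\Pi_sw_{s;j}$. Put

$$\Lambda=\sum_{s,j}\|\ell_{s;j}\|^2=\sum_s(1-v_s-\|T_s\|^2),\qquad F=\sum_{(s,t)\in E}\|\theta_{st}\|_F^2 .$$

By (5b), $H^{\mathcal T}(\mathbf T)\le\sum_sH(T_s)-\Lambda$. For $t<s$,

$$T_{st}(j,k)=T_s(j)T_t(k)+\langle\ell_{s;j},\ell_{t;k}\rangle+\langle\ell_{s;j},\xi_{t;k}\rangle .$$

The second terms contribute at most $\lambda\Lambda$ to $\langle\theta,\mathbf T\rangle$. Residuals $\xi$ at different nodes are orthogonal, and for any $a\in\mathbb R^m$,

$$\Big\|\sum_ka_k\xi_{t;k}\Big\|^2\le\operatorname{Var}_{T_t}(a)\le\tfrac12\|a\|^2 .$$

By the Cauchy–Schwarz inequality, the third terms contribute at most $\sqrt{\Lambda F/2}$. Applying (1) to the product distribution $\prod_sT_s$, we obtain

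$$\langle\theta,\mathbf T\rangle+H^{\mathcal T}(\mathbf T)\le\Phi(\theta)+\sqrt{\Lambda F/2}-(1-\lambda)\Lambda\le\Phi(\theta)+\frac F{8(1-\lambda)} .$$

(b) The residuals $\xi_t=u_t-\Pi_tu_t$ are orthogonal and have length at most one. We have $\langle u_s,u_0\rangle\le\sqrt{q_s}$ and, for $t<s$,

$$\langle u_s,u_t\rangle\le\sqrt{q_sq_t}+\langle\Pi_su_s,\xi_t\rangle .$$

For each $s$, the last terms contribute at most $\|\sum_{t<s}J_{st}\xi_t\|\le\sigma_s$. By (8), what remains is at most the value in (1) of independent spins with means $\sqrt{q_s}$.

(c) Let $J_t$ be the principal submatrix of $J$ on the indices greater than $t$, and let $j_t=(J_{st})_{s>t}$. Define

$$b_t=(I-J_t)^{-1}j_t,\qquad r_t=j_t^\top b_t,\qquad a_t=\sigma_t^2/(1-\lambda).$$

Then $0\le r_t\le a_t$.

*Upper estimate.* Factor the Gram matrix of $u_1,\dots,u_N$ as $LL^\top$ by the Gram–Schmidt process, using a zero column whenever a residual vanishes. Then $L$ is lower triangular, $|L_{tt}|\le1$, and $\sum_{t<s}L_{st}^2\le q_s$. Let $l_t$ be the part of column $t$ below the diagonal. By (8) and (4),

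$$\langle\theta,\mathbf T\rangle+H^{\mathcal T}(\mathbf T)-N\log2\le\sum_t\Big[L_{tt}\,j_t^\top l_t-\tfrac12l_t^\top(I-J_t)l_t\Big]\le\tfrac12\sum_tr_t.\tag{12}$$

*Lower estimate.* Let $B$ be the strictly lower triangular matrix with columns $b_t$ below the diagonal, and let $R=I+B$. By the definition of $b_t$, the matrix $(I-J)R$ is upper triangular with diagonal entries $1-r_t$. The symmetric matrix $R^\top(I-J)R$ is then also upper triangular, so it equals $\operatorname{diag}(1-r_t)$. It follows that $\|R\|^2\le1/(1-\lambda)$.

Consequently, row $s$ of $JR$ has squared length at most $a_s$. The same is true of row $s$ of $B$, because $B$ and $JR$ agree below the diagonal.

Generate spins one at a time, as follows. Put $\ell_s=\sum_{t<s}B_{st}\zeta_t$, and let $\bar x_s$ be the point of $[-1,1]$ nearest to $\ell_s$. Draw $x_s$ with conditional mean $\bar x_s$, and put $\zeta_s=x_s-\bar x_s$. Then $\mathbf x=R\zeta+e$, where $e_s=\bar x_s-\ell_s$.

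The $\zeta_t$ are martingale differences, each conditionally confined to an interval of length two. The Azuma–Hoeffding inequality gives $\Pr(|\ell_s|>z)\le2e^{-z^2/(2a_s)}$. Hence $\mathbb E\ell_s^4\le16a_s^2$ and $\mathbb E\ell_s^6\le96a_s^3$. Since $|e_s|=(|\ell_s|-1)_+\le\min\{\ell_s^2/4,\ 4|\ell_s|^3/27\}$, we get

$$\mathbb Ee_s^2\le\min\{a_s^2,\ \tfrac94a_s^3\}.$$

Moreover, $d_t=\mathbb E\zeta_t^2=1-\mathbb E\bar x_t^2$ lies in $[1-a_t,1]$, and $\mathbb E(JR\zeta)_s^2\le a_s$. The chain rule with (4), and the Cauchy–Schwarz inequality, now give

$$H(\mathbf x)\ge N\log2-\tfrac12\mathbb E\|B\zeta\|^2-\tfrac{16}5\sum_sa_s^2,$$

$$\tfrac12\mathbb E\,\mathbf x^\top J\mathbf x\ge\tfrac12\mathbb E\,\zeta^\top R^\top JR\zeta-\big(\tfrac32+\tfrac12\big)\sum_sa_s^2 .$$

Because the $\zeta_t$ are uncorrelated,

$$\tfrac12\mathbb E\,\zeta^\top R^\top JR\zeta-\tfrac12\mathbb E\|B\zeta\|^2=\tfrac12\sum_td_tr_t\ge\tfrac12\sum_tr_t-\tfrac12\sum_ta_t^2 .$$

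By (1), $\Phi(\theta)\ge N\log2+\frac12\sum_tr_t-5.7\sum_sa_s^2$. Comparison with (12) proves the claim. $\square$

## 4 Algorithms for optimization

Although $\eta$ is defined by an optimization over distributions on a simplex, it can be approximated by a linear program of polynomial size.

**Proposition 2.** *Let $\theta$ be rational, and let $\vec\mu$ be given as a list of ordered trees with rational weights. A number in $[U,U+\varepsilon]$ can be computed in time polynomial in the input length and $1/\varepsilon$. The number of states $m$ need not be fixed.*

*Proof.* We first restrict $M$ to the points of $\Delta$ whose coordinates are multiples of $1/n$. Given $M$, add a common uniform number in $[0,1/n)$ to its partial sums and round them down to this grid. The successive differences form a random grid point $M'$ with mean $M$. Each $M'_j$ is $M_j$ rounded up or down, so $\operatorname{Var}M_j'\le M_j/n$.

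This rounding preserves the linear constraints and does not decrease $\mathbb E\|M\|^2$. The entropy lost is

$$\mathbb ED(M'\|M)\le\sum_{j:M_j>0}\frac{\operatorname{Var}M_j'}{M_j}\le\frac mn .$$

Through its partial sums, a grid point is a path in a layered graph with $m$ layers of arcs and $n+1$ vertices per level. The objective and the constraints are sums of functions of single coordinates. They are therefore linear in the arc flows, with one flow for each value of $Y$. Every flow decomposes into paths, so the restricted problem is a linear program with $O(m^2n^2)$ variables.

Replace the coefficients $-z\log z$ by non-negative rationals within $1/n$. The value $\eta_n$ of the resulting program is non-negative, concave and non-decreasing in $v$, and $|\eta_n-\eta|\le2m/n$. We take $n$ to be a sufficiently large multiple of $Nm/\varepsilon$.

Let $H_n$ be the $\vec\mu$-average of (6) with $\eta_n$ in place of $\eta$. Membership in the convex body

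$$\{(\mathbf T,z):\mathbf T\in\mathbb S,\ -1\le z\le H_n(\mathbf T)\}$$

can be decided in polynomial time by linear algebra and linear programming. Use the entries $T_s(j)$ and $T_{st}(j,k)$ with $j,k\ne0$ as coordinates. In these coordinates, $\mathbb S$ contains a ball of inverse-polynomial radius about the marginals of the uniform distribution, so the body has explicit inner and outer balls.

A linear function can be maximized over such a body, to any prescribed accuracy, in polynomial time from a membership oracle [10, §4.3]. We maximize $\langle\theta,\mathbf T\rangle+z$ and add the error allowance to the result. $\square$

Theorems 2 and 3 hold for every $\vec\mu$, so a single ordered tree suffices for them. To improve on a given TRW bound, we reuse its trees. By Carathéodory's theorem, at most $|E|+1$ trees are needed to realize any vector of edge appearance probabilities.

## 5 Results

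We compare the bounds analytically on dense models with mixed and with attractive couplings, the two conditions studied in [25].

**Mixed couplings.** Let $W$ be an $n\times n$ Hadamard matrix, let $N=2n$, and take

$$h=0,\qquad J=\frac\beta{\sqrt n}\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}.$$

Then $J^2=\beta^2I$, so $\|J\|=\sigma_s=\beta$. For $0<\beta\le\frac12$, estimate (12) together with $r_t\le\|j_t\|^2/(1-\beta)$ gives $0\le\Phi-N\log2\le N\beta^2/2$. The errors per node are as follows.

| Bound | $(\text{Bound}-\Phi)/N$ |
|---|---|
| Regions of at most $k$ nodes (TRW has $k=2$) | at least $\dfrac{\beta\sqrt n}{\pi(k-1)}-1$ |
| Log-determinant | at least $0.176-\beta^2/2$ |
| First-level quantum entropy | at least $\beta/2-\beta^2/2-1/N$ |
| $U$ | at most $24\beta^4$ |

The first row applies to every bound that maximizes the average of $\theta$ plus a non-negative entropy term over locally consistent marginals on regions of at most $k$ nodes. This includes optimally weighted hypertrees and the bounds of [8, 18, 11]. To verify it, assign to each region $S$ the signs of a Gaussian vector with the diagonally dominant covariance $I+\operatorname{sign}(J_S)/(k-1)$, where the sign is taken entrywise. These marginals are consistent, and the average of $\theta$ under them is at least $2\beta n^{3/2}/(\pi(k-1))$.

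For the second row, evaluate the objective at $\Sigma=I$ and use $\frac12\log(\pi e/6)>0.176$. For the third, evaluate it at $\Sigma=1\oplus(I+J/\beta)$. There the average of $\theta$ is $\beta N/2$ and the entropy penalty is less than $\log2$. The last row is Theorem 3(c).

These graphs are bipartite, yet none of the first three bounds satisfies (10) on them with a fixed $K$, and neither does their minimum. To see this, take $\beta$ small in terms of $K$ and then take $n$ large. For region bounds we can say more. Since $\max\theta\le\beta n$, letting $\beta\to\infty$ shows that they require $K\ge2\sqrt n/(\pi(k-1))$. For $U$, the factor $K_2<1.783$ suffices for all $\beta$ and $n$.

**Attractive couplings.** On the complete graph with $h=0$ and $J_{st}=\beta/N$, Theorem 3(b) gives $U-\Phi\le\beta\sqrt N$ for every $\beta>0$. In contrast, evaluating (2) at unbiased spins with a common correlation $b$ shows that, for every $\vec\mu$,

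$$U_{\rm TRW}/N\ge\log2+\max_{0\le b\le1}\{\beta b/2-\psi(b^2)\}-o(1).$$

The classical Curie–Weiss limit of $\Phi/N$ is the same expression with $\beta b^2/2$ in place of $\beta b/2$, which is strictly smaller. The TRW error is therefore linear in $N$.

## 6 Conclusions

Adding linear prediction errors to the tree-reweighted entropy preserves convexity, uniqueness and polynomial-time solvability, and it strictly lowers every inexact TRW bound. For three standard classes of binary models, the worst-case factor of the new bound over all temperatures matches the hardness threshold at zero temperature.

The method has a cost and some limits. It uses a semidefinite constraint on all pairs of nodes, so it is more expensive than message passing on a sparse graph. We do not claim that it dominates bounds with larger regions or higher moments on every individual model. We have not determined the best dependence on $m$ in Theorem 2(d), or the best constant in the presence of fields. Finally, our guarantees hold for every choice of orders, and we leave open how to choose them optimally.
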